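# The totally asynchronous auction algorithm without price monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas and Castañon proved that the auction algorithm for the assignment problem is valid under total asynchronism, provided a lock on each object keeps its price from decreasing. We remove this requirement and allow any bid to overwrite the price and holder of an object. We add one condition on the price that a person uses for an object it has lost; this condition holds automatically when prices are monotone. For a feasible problem with $n$ persons, the algorithm still terminates, and the result is within $(n+K)\epsilon$ of optimal, where $K$ is the number of price decreases. The original theorem is the case $K=0$. With integer benefits and initial prices, the result is optimal for every $K$ if $\epsilon<1/(n(R+3))$, where $R$ measures the distance of the initial prices from integer optimal prices. A family of examples in our model attains this threshold up to a factor $1+o(1)$. With the same integer data, two consecutive runs with $\epsilon<1/(4n)$ give an optimal assignment for every $R$.

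**Keywords.** Assignment problem; auction algorithm; total asynchronism; lost updates; shared memory machines.

## 1. Introduction

In the assignment problem, $n$ persons are to be matched with $n$ objects so that the sum of the benefits $a_{ij}$ of the matched pairs is as large as possible. The auction algorithm of Bertsekas [3] solves it by letting unassigned persons bid for objects, with a minimum increment $\epsilon>0$. A recent account is given in [4].

Bertsekas and Castañon [5, Proposition 1] showed that bids may be computed from arbitrarily outdated prices. The algorithm then terminates with an assignment within $n\epsilon$ of optimal. One form of synchronization remains in their model. A bid is compared with the true current price and recorded in one indivisible step, which their codes enforce with a lock on each object. Without the lock, a slow processor can overwrite a high bid with a much lower one. Persons who turned away from the object at its high price are not informed, and $\epsilon$-complementary slackness, on which the optimality proof rests, is lost.

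In this paper we show that the algorithm survives such overwrites without any mechanism for detecting or repairing them. It is enough that a person who loses an object reads its price again. Our main result, Proposition 1, contains the theorem of [5] and extends it to arbitrary price decreases. Each decrease, however large, adds at most $\epsilon$ to the error bound. The error is also at most $\epsilon$ times a function of $n$ alone. For integer benefits, the result is exactly optimal once $\epsilon$ is below a threshold that does not depend on the number of decreases. To our knowledge, these are the first optimality guarantees for the auction algorithm when lower bids can overwrite higher ones.

Other asynchronous analyses retain monotonicity. Bertsekas and Eckstein [6], and Bertsekas and Tsitsiklis [7], treat the more general $\epsilon$-relaxation method with nondecreasing prices. Zavlanos et al. [14] give each person a private copy of the prices and merge the copies by taking maxima. A monotone price can also be emulated with plain reads and writes, using the max registers of Aspnes et al. [2], at the cost of many memory words per object. Our implementation has one shared word per object and uses one write per bid.

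Hong [11] has given a lock-free push-relabel method for maximum flow, and Łupińska [13] has adapted it to cost scaling for the assignment problem. Both use atomic read-modify-write instructions. Deveci et al. [8] avoid locks and such instructions for unweighted bipartite matching. Hsieh et al. [12] allow lost updates in dual coordinate descent, and interpret the outcome as the solution of a perturbed problem. Here, for integer benefits and small enough $\epsilon$, the original problem is solved exactly.

Section 2 collects the facts we need about the assignment problem. Section 3 defines the model and proves the main result. Section 4 describes an implementation without locks and the two-run method. Section 5 gives examples that show how far the bounds can be improved.

## 2. The auction algorithm

Person $i$ may be assigned to any object in a set $A(i)$. As in [5], we assume throughout that each $A(i)$ has at least two elements and that a complete assignment exists. We write $C=\max_{i,j}|a_{ij}|$.

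Given prices $p_j$, the value of object $j$ to person $i$ is $a_{ij}-p_j$. In the auction algorithm, an unassigned person $i$ finds an object $j$ of highest value and the highest value $w_i$ among its other objects. It then offers the *standard bid* $a_{ij}-w_i+\epsilon$ for $j$. If the bid is accepted, it becomes the price of $j$, and $i$ displaces the previous holder. An assignment satisfies *$\epsilon$-complementary slackness* ($\epsilon$-CS) if each assigned person holds an object whose value is within $\epsilon$ of the highest.

By linear programming duality (see [4,7]), the optimal total benefit equals the minimum over $p$ of the dual cost

$$\sum_j p_j+\sum_i\max_{j\in A(i)}\{a_{ij}-p_j\}. \tag{1}$$

A minimizer $p^*$ is called an *optimal price vector*. Adding a constant to all its components preserves optimality. The *slack* of a pair $(i,j)$ with $j\in A(i)$ is

$$s_{ij}=\max_{k\in A(i)}\{a_{ik}-p^*_k\}-(a_{ij}-p^*_j)\ge 0,$$

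and the pair is *tight* if $s_{ij}=0$. A complete assignment is optimal if and only if all its pairs are tight.

If the benefits are integer, there is an integer optimal price vector with components in $[0,2(n-1)C]$. To obtain one, fix an optimal assignment, and draw an arc of length $a_{ik}-a_{ij}$ from $j$ to $k$ whenever $i$ holds $j$ and $k\in A(i)$. No cycle has positive length. Let $p_k^*$ be the greatest length of a path ending at $k$, the empty path included. Then every assigned pair is tight.

## 3. The totally asynchronous auction algorithm without locks

One may picture each object as a notice board showing one price and one name. A person reads some boards, goes away to compute a bid, and later posts it, possibly erasing a higher bid that was posted in the meantime. The model below permits the board to refuse a low bid but does not require it to.

For $t=0,1,\dots$, let $p_j(t)$ be the price of object $j$ and let $r_j(t)$ be its holder, with $r_j(t)=0$ if there is none. Let $U(t)$ be the set of unassigned persons. The initial prices are arbitrary. The initial assignment, which may be empty, satisfies $\epsilon$-CS.

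At time $t$, the persons of a possibly empty set $I(t)\subset U(t)$ submit bids. Person $i\in I(t)$ uses prices from times $0\le\tau_{ik}(t)\le\bar\tau_{ik}(t)\le t$ to compute

$$j\in\arg\max_{k\in A(i)}\{a_{ik}-p_k(\tau_{ik}(t))\},\qquad w_i(t)=\max_{k\in A(i),\,k\ne j}\{a_{ik}-p_k(\bar\tau_{ik}(t))\}.$$

Its bid for $j$ must satisfy

$$p_j(\tau_{ij}(t))+\epsilon\ \le\ \beta_i(t)\ \le\ a_{ij}-w_i(t)+\epsilon. \tag{2}$$

The right side is the standard bid. It satisfies (2) whenever $\tau=\bar\tau$, and also whenever prices are nondecreasing.

Each object accepts at most one of the bids it receives at time $t$. It must accept one if some bid is at least $p_j(t)+\epsilon$. *The choice is otherwise arbitrary.* If $j$ accepts the bid of $i$, then

$$(p_j(t+1),r_j(t+1))=(\beta_i(t),i).$$

If it accepts none, its price and holder are unchanged. The algorithm terminates when $U(t)$ is empty.

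The first two assumptions are those of [5].

**Assumption 1.** If $U(t)$ is nonempty, then $I(t')$ is nonempty for some $t'\ge t$.

**Assumption 2.** For all $i$ and $k\in A(i)$, we have $\tau_{ik}(t)\to\infty$ as $t\to\infty$ through the times at which $i$ bids.

**Assumption 3.** For every $i\in I(t)$ and $k\in A(i)$, there is a time $t'\le t$ such that $i$ does not hold $k$ at any time in $[t',t]$, and $p_k(\bar\tau_{ik}(t))\le p_k(t')$.

Assumption 3 places no restriction on objects that $i$ has never held. For the other objects, it holds if the price was read after $i$ last lost the object. It also holds, with $t'=t$, whenever prices are nondecreasing. Section 5 shows that it cannot be omitted.

Let $q_j(t)=\max_{t'\le t}p_j(t')$ be the *peak price* of $j$. Let $K$ be the number of pairs $(j,t)$ with $p_j(t+1)<p_j(t)$.

**Proposition 1.** *Let Assumptions 1–3 hold and assume that a complete assignment exists.*

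*(a) The algorithm terminates in finite time. Whenever $i=r_j(t)$,*

$$a_{ij}-p_j(t)\ \ge\ \max_{k\in A(i)}\{a_{ik}-q_k(t)\}-\epsilon. \tag{3}$$

*(b) The final assignment is within $(n+K)\epsilon$ of optimal.*

*(c) Suppose that the benefits are integer. Let $p^*$ be any integer optimal price vector, and put*

$$R=\max_j\{p_j(0)-p_j^*\}-\min_j\{p_j(0)-p_j^*\}.$$

*Let $\gamma=1$ if the initial prices are integer, and $\gamma=1/n$ otherwise. Then, whatever the value of $K$, the final assignment is optimal if*

$$\epsilon<\frac{\gamma}{n\,\bigl(\min\{\lceil R\rceil,\,n^{2n}\}+3\bigr)}. \tag{4}$$

*(d) For arbitrary real benefits and initial prices, the final assignment is within $\kappa(n)\epsilon$ of optimal, where $\kappa(n)=2^{O(n^3\log n)}$ depends only on $n$.*

In [5], an object accepts its highest bid if and only if that bid is at least $p_j(t)+\epsilon$. Then Assumption 3 holds, $q_j(t)=p_j(t)$, and $K=0$. So parts (a) and (b) give all the conclusions of [5, Proposition 1], including optimality for integer benefits and $\epsilon<1/n$.

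For integer benefits with $C\ge1$ and zero initial prices, Section 2 allows us to take $R\le2(n-1)C$. Condition (4) then holds whenever $\epsilon<1/(3n^2C)$.

### 3.1. Termination

**Proof of Proposition 1(a).** Inequality (3) follows from the upper bound in (2), or from initial $\epsilon$-CS. The lower bound in (2) gives $p_j(t)\ge p_j(0)$ by induction.

For termination we adapt the argument of [5]. Suppose the algorithm does not terminate. By Assumption 1, the set $I^\infty$ of persons that bid infinitely often is nonempty, and so is the set $J^\infty$ of objects that receive infinitely many bids.

Let $j\in J^\infty$, and suppose that $\ell=\liminf_t p_j(t)$ is finite. By Assumption 2 and (2), all sufficiently late bids for $j$ are at least $\ell+\epsilon/2$. If infinitely many are accepted, then eventually $p_j(t)\ge\ell+\epsilon/2$, contrary to the definition of $\ell$. If only finitely many are accepted, then eventually $p_j(t)=\ell$. All sufficiently late bids are then at least $p_j(t)+\epsilon$, which forces further acceptances. Hence $p_j(t)\to\infty$.

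Prices outside $J^\infty$ are eventually constant. By Assumption 2, a person of $I^\infty$ with an admissible object outside $J^\infty$ would eventually bid only outside $J^\infty$, which is impossible. Thus $A(i)\subset J^\infty$ for all $i\in I^\infty$.

Consider a sufficiently late time at which a bid is submitted. Every object of $J^\infty$ is held by a member of $I^\infty$, and the bidder is a further member. So $|I^\infty|>|J^\infty|$, and no complete assignment exists, a contradiction. □

### 3.2. The cost of a price decrease

We represent a terminated run by a finite set of *entries*. Each entry $b$ has an object $j(b)$, a price $\beta(b)$, and a time.

- Each object $j$ has an *opening entry*, with price $p_j(0)$ and time $-1$.
- Each initially assigned pair $(i,j)$ gives an entry of person $i$, with price $p_j(0)$ and time $0$.
- Each bid accepted at time $t$ gives an entry of the bidder, with time $t+1$.

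In the proofs that follow, a *bid* means an entry of the last two kinds. Two entries on one object have different times, as do two bids of one person. For a bid $b$ of person $i(b)$, we write

$$a(b)=a_{i(b)j(b)},\qquad u(b)=a(b)-\beta(b).$$

The entries have three properties.

**(H1)** The price of a bid is at least the opening price of its object.

**(H2)** For every bid $b$ of a person $i$ and every $k\in A(i)\setminus\{j(b)\}$, there is an entry $\sigma(b,k)$ on $k$ such that

$$u(b)+\beta(\sigma(b,k))\ \ge\ a_{ik}-\epsilon. \tag{5}$$

This entry is earlier than $b$. It is later than every bid of $i$ on $k$ that is earlier than $b$.

**(H3)** The last entry on each object is a bid, called *final*, and it is the last bid of its person. In particular, the final bids form a complete assignment.

Only (H2) needs verification. For an initial pair, take the opening entry of $k$ and use initial $\epsilon$-CS. For a bid accepted at time $t$, take $t'$ from Assumption 3, and let $\sigma(b,k)$ be the latest entry on $k$ with time at most $t'$. Its price is $p_k(t')$, so (2) gives (5). Since $i$ does not hold $k$ during $[t',t]$, every earlier bid of $i$ on $k$ was overwritten by time $t'$.

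We call any finite system of entries with these properties an *$\epsilon$-history*. The remaining parts of Proposition 1 will be proved for all $\epsilon$-histories.

The idea behind part (b) is that a lasting fall in a price is offset by the person who was displaced. That person sees the lower price, and so demands a correspondingly higher value from its later bids.

**Proof of Proposition 1(b).** Call a bid a *record* if all later bids on its object have strictly lower prices. The $n$ final bids are records. Every other record is overwritten by a lower bid, so there are at most $n+K$ records.

Let $b^k$ be the first record on object $k$. By (H1), no entry on $k$ has a higher price. For a nonfinal record $b$, let $b^+$ be the next record on the same object. No entry on that object later than $b$ has a higher price than $b^+$.

Fix an optimal assignment, with total benefit $A^*$. Consider a person $i$, its object $k$ in that assignment, and its records $b_1,\dots,b_m$ in order of time. By (H3), $b_m$ is final and the others are not. We claim that

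$$u(b_1)+\beta(b^k)\ge a_{ik}-\epsilon,\qquad u(b_{r+1})+\beta(b_r^+)\ge a(b_r)-\epsilon\quad(1\le r<m). \tag{6}$$

If $b_1$ is on $k$, the first inequality follows from $\beta(b_1)\le\beta(b^k)$. Otherwise it follows from (5). If $b_{r+1}$ is on $j(b_r)$, the second follows from $\beta(b_{r+1})\le\beta(b_r^+)$. Otherwise it follows from (5), since $\sigma(b_{r+1},j(b_r))$ is later than $b_r$.

Add (6) over all persons. On the left, each record $b$ contributes $u(b)$ exactly once and $\beta(b)$ exactly once. Therefore

$$\sum_{b\text{ a record}}a(b)\ \ge\ A^*+\sum_{b\text{ a nonfinal record}}a(b)-(n+K)\epsilon.$$

Cancelling the nonfinal records proves the result. □

### 3.3. Exact optimality

Part (b) does not by itself give optimality for small $\epsilon$, because $K$ may grow as $\epsilon$ decreases. We need a way of following the entries $\sigma(b,k)$ backwards that never visits an object twice. The device used below resembles deferred acceptance [10]. Tracing what other processes have read is also familiar from the analysis of atomic snapshots [1].

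Let the benefits be integer, and fix an integer optimal price vector $p^*$. The *level* of an entry $b$ is

$$\lambda(b)=\beta(b)-p^*_{j(b)}.$$

For a bid, put $s(b)=s_{i(b)j(b)}$. The bid is *tight* if $s(b)=0$; otherwise $s(b)\ge1$. In this notation, (5) reads

$$\lambda(\sigma(b,k))\ \ge\ \lambda(b)+s(b)-s_{i(b)k}-\epsilon. \tag{7}$$

A *front* $G$ consists of one entry $G(j)$ on each object $j$. A *move* replaces some $G(k)$ by a later entry on $k$. Given a sequence of moves, a *chain* is a sequence of bids $b_1,\dots,b_l$, each in the front at some point, such that $b_{r+1}$ has the form $\sigma(b_r,k)$ and enters the front after $b_r$.

A bid $b$ is *settled* in $G$ if $\sigma(b,k)$ is not later than $G(k)$ for every $k\ne j(b)$ such that $(i(b),k)$ is tight. We can settle $b$ by moving each offending $G(k)$ to $\sigma(b,k)$. A settled bid stays settled under further moves. Since there are finitely many entries, every sequence of moves is finite.

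**Lemma 1.** *(i) The bids of a chain are on distinct objects.*

*(ii) If $b$ is settled in $G$, and $G(k)$ with $k\neq j(b)$ is a tight bid of the same person, then $G(k)$ is later than $b$. In particular, if all bids of $G$ are tight and settled, they belong to distinct persons.*

**Proof.** (i) For $r<r'$, the bid $b_{r'}$ is earlier than $b_r$ but enters the front after it. On a single object, the front moves only to later entries.

(ii) If $G(k)$ were earlier than $b$, then $\sigma(b,k)$ would be later than $G(k)$ by (H2), and $b$ would not be settled. For the last assertion, two bids of one person would each be later than the other. □

Assume (4) for the rest of this subsection, so that in particular $n\epsilon<\gamma$. The fractional parts of the $n$ opening levels leave a gap of length at least $\gamma$ on the circle $\mathbb R/\mathbb Z$. Adding a constant to the prices of all entries changes neither (H1)–(H3) nor $R$. We may therefore assume that the opening level of each object $j$ lies in

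$$[\,z_j-1+\gamma,\ z_j\,]$$

for some integer $z_j$. Let $\underline z$ and $\bar z$ be the least and greatest of the $z_j$. Then $\bar z-\underline z\le\lceil R\rceil$.

We move a front $F$ from the opening entries to the final bids, in stages $m=\bar z,\bar z-1,\dots,\underline z$. A bid that enters $F$ in stage $m$ receives *rank* $m$, and keeps this rank if it later leaves the front. Stage $m$ has two steps.

1. For each $j$ with $z_j=m$, move $F(j)$ to the final bid on $j$, unless it is already there.
2. While there are a ranked bid $b$ and an object $k\in A(i(b))\setminus\{j(b)\}$ such that $\operatorname{rank}(b)-s_{i(b)k}\ge m$ and $\sigma(b,k)$ is later than $F(k)$, move $F(k)$ to $\sigma(b,k)$.

Let $F_m$ be the front after stage $m$. For $m>\bar z$, let $F_m$ consist of the opening entries. The following hold for all $m\ge\underline z$.

**(F1)** If $z_j\ge m$, then $F_m(j)$ is final. Every bid of $F_m$ has rank at least $m$.

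**(F2)** If $\operatorname{rank}(b)-s_{i(b)k}\ge m$ and $k\ne j(b)$, then $\sigma(b,k)$ is not later than $F_m(k)$. In particular, every bid of $F_m$ is settled in $F_m$.

**(F3)** Every bid of $F_m$ has level at least $m-1+\gamma-(n-1)\epsilon$.

**(F4)** The number $N$ of distinct ranks satisfies $(N+2)n\epsilon<\gamma$.

The first two properties follow from the construction. For (F3), a bid ranked in step 1 has level at least its rank minus $(1-\gamma)$, by (H1). Every other ranked bid is reached from such a bid by a chain, which has at most $n-1$ links by Lemma 1(i). By (7), level minus rank falls by at most $\epsilon$ along each link.

For (F4), clearly $N\le\lceil R\rceil+1$. Also, a move in step 2 of stage $m$ has $\operatorname{rank}(b)-s_{i(b)k}=m$, since otherwise (F2) for a previous stage would exclude it. So every rank is some $z_j$ minus a sum of at most $n-1$ slacks. The slacks take at most $n^2$ values, including zero, so $N\le n^{2n}$. Now (F4) follows from (4).

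**Lemma 2.** *Let $m\ge\underline z$, and suppose that all bids of $F_m$ are tight. Let $c$ be a nontight bid of a person $g$ who has no bid in $F_m$ later than $c$. Suppose that*

$$\mu:=\lambda(c)+s(c)>m-1+n\epsilon.$$

*Then there is a nontight bid $c'$ that is earlier than $c$, is later than $F_m(j(c'))$, and satisfies $\lambda(c')\ge\mu-n\epsilon$.*

**Proof.** Start with $G=F_m$, and make settling moves until $c$ and all bids of $G$ are settled. By (F2), the bids of $F_m$ cause no moves. So every new bid is the end of a chain of new bids that starts with some $\sigma(c,k)$. Every new bid is therefore earlier than $c$. If its chain has $l$ members, its level is at least $\mu-l\epsilon$ by (7), and $l\le n$ by Lemma 1(i).

It suffices to show that the resulting front $G$ contains a nontight bid, since such a bid must be new. Suppose it does not, and let $J$ be the set of objects $j$ for which $G(j)$ is a bid. By Lemma 1(ii), these bids belong to $|J|$ distinct persons.

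None of these persons is $g$. Indeed, a tight bid of $g$ is not on $j(c)$, so if it were in $G$ it would be later than $c$ by Lemma 1(ii). This is impossible for a new bid, and is excluded by hypothesis for a bid of $F_m$.

Including $g$, we have $|J|+1$ persons. An optimal assignment gives one of them, say $i$, a tight object $k\notin J$. Let $b=c$ if $i=g$, and otherwise let $b$ be the bid of $i$ in $G$. Then $k\ne j(b)$. Since $b$ is settled, $\sigma(b,k)$ is the opening entry of $k$.

If $b$ belongs to $F_m$, then (F3) and (7) show that this opening entry has level at least $m-1+\gamma-n\epsilon$. If $b$ is new, its chain avoids $k$ and so has at most $n-1$ members. In that case, and also when $b=c$, the opening level is at least $\mu-n\epsilon$.

In every case the opening level of $k$ exceeds $m-1$, so $z_k\ge m$. By (F1), $F_m(k)$ is a bid, which contradicts $k\notin J$. □

**Proof of Proposition 1(c).** Since $F_{\underline z}$ consists of the final bids, it suffices to show that all bids of every $F_m$ are tight. Suppose not, and let $m_0$ be the largest index for which this fails. For $m\ge m_0$, let $\nu(m)$ be the number of distinct ranks in $[m_0,m)$.

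Call $(c,m)$ a *witness* if $m\ge m_0$, the bid $c$ is nontight and not earlier than $F_m(j(c))$, and

$$\lambda(c)\ \ge\ m-1+\gamma-(\nu(m)+1)n\epsilon. \tag{8}$$

By (F3), a witness exists with $m=m_0$. Choose a witness $(c,m)$ with $c$ as early as possible. Put $g=i(c)$ and $m'=m+s(c)$.

We check the hypotheses of Lemma 2 for $c$ and $F_{m'}$. All bids of $F_{m'}$ are tight, because $m'>m_0$. Suppose $g$ had a bid $b$ in $F_{m'}$ later than $c$. Being tight, $b$ is not on $j(c)$, and $\operatorname{rank}(b)-s(c)\ge m$. By (F2), $\sigma(b,j(c))$ is not later than $F_m(j(c))$, and hence not later than $c$. This contradicts (H2). Finally, (8) and (F4) give

$$\lambda(c)+s(c)\ \ge\ m'-1+\gamma-(N+1)n\epsilon\ >\ m'-1+n\epsilon.$$

Lemma 2 now gives a nontight bid $c'$, earlier than $c$ and later than $F_{m'}(j(c'))$, with

$$\lambda(c')\ge\lambda(c)+s(c)-n\epsilon.$$

If $\nu(m')>\nu(m)$, then $(c',m')$ is a witness. If $\nu(m')=\nu(m)$, then $F_{m'}=F_m$, and $(c',m)$ is a witness because $\lambda(c')\ge\lambda(c)$. Either case contradicts the choice of $c$. □

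### 3.4. Real benefits

We reduce part (d) to part (c) by simultaneous Diophantine approximation, a technique brought into combinatorial optimization by Frank and Tardos [9]. Dirichlet's theorem states that, for reals $x_1,\dots,x_l$ and a positive integer $D$, there is an integer $h$ with $1\le h\le D^l$ such that each $hx_r$ is within $1/D$ of an integer.

**Proof of Proposition 1(d).** Put $D=4n^2(n^{2n}+3)$ and $\delta_0=D^{n^2+1}\epsilon$. Apply Dirichlet's theorem to the numbers $a_{ij}/\delta_0$, and let $\delta=\delta_0/h$. Then $D\epsilon\le\delta\le\delta_0$, and there are integers $a'_{ij}$ with

$$|a_{ij}/\delta-a'_{ij}|\le1/D.$$

Divide the prices of all entries by $\delta$. By (5), the result is a $(3/D)$-history for the benefits $a'_{ij}$. The number $3/D$ satisfies (4) for all initial prices, so the final assignment is optimal for $a'$. For the original benefits, its error is therefore at most $2n\delta/D\le2nD^{n^2}\epsilon$. □

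## 4. Implementations without locks

### 4.1. A shared memory implementation

Store each pair $(p_j,r_j)$ in one word of a sequentially consistent shared memory, so that the pair is read or written as a whole. Give each person to one processor, and start from the empty assignment. To bid for person $i$, the processor reads the words of $A(i)$ in any order and computes the standard bid. It then writes this bid, together with the name $i$, into the word of the best object. It bids again for $i$ when it finds another name in that word.

This is an instance of our model in which every bid is accepted and $\tau=\bar\tau$. Assumptions 1 and 2 hold if every processor keeps attending to each of its persons. Assumption 3 holds because prices are read after the loss of the previous object. No lock or read-modify-write instruction is used. The run is over once every word contains a name.

### 4.2. Two runs with $\epsilon$ of order $1/n$

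The threshold (4) depends on the quality of the initial prices. The next result shows that, for integer data, one run supplies good initial prices for a second. These are obtained from the peak prices. Each processor can privately record its own highest bid on each object, and these records can be merged at a single synchronization point between the runs.

**Proposition 2.** *Let the benefits and initial prices be integer, and let the hypotheses of Proposition 1 hold for each run. Let $Q_j$ be the peak price of $j$ at the end of a run with $\epsilon<1/(2n)$. Then there is an integer optimal price vector $p^*$ with*

$$p_j^*\le Q_j<p_j^*+2\qquad\text{for all }j.$$

*Consequently, a second run with $\epsilon<1/(4n)$, started from the prices $\lfloor Q_j\rfloor$ and the empty assignment, ends with an optimal assignment.*

**Proof.** Among the integer optimal price vectors with $p^*\le Q$, choose one with the largest sum, and define levels with respect to it. The highest level of any entry is $\Lambda=\max_j\{Q_j-p_j^*\}$. Suppose that $\Lambda\ge2$, and let $\theta$ be the largest multiple of $1/2$ not exceeding $\Lambda$.

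Every person has a tight object. Hence, by (7), every nontight bid has level at most $\Lambda-1+\epsilon$.

Form a front $G$ as follows. If $Q_j-p_j^*\ge\theta$, let $G(j)$ be a bid of price $Q_j$, which exists by (H1) and (H3). Otherwise let $G(j)$ be the opening entry. Make settling moves until all bids of $G$ are settled. By Lemma 1(i) and (7), each bid of $G$ has level at least

$$\theta-(n-1)\epsilon\ >\ \Lambda-1+\epsilon. \tag{9}$$

These bids are therefore tight. Let $I$ and $J$ be the sets of their persons and objects. By Lemma 1(ii), $|I|=|J|\ge1$.

Suppose a person of $I$ had a tight object $k\notin J$. Since its bid is settled, the opening level of $k$ would be at least $\theta-n\epsilon>\theta-1/2$. This level is an integer, so it would be at least $\theta$. But then $G(k)$ would have been a bid from the start. Thus all tight objects of the persons of $I$ lie in $J$.

Now raise $p^*$ by one on $J$. Since slacks are integer, this lowers the maximum in (1) by one for each person of $I$, and raises it for no person. The new vector is therefore optimal. By (9), it still does not exceed $Q$, contrary to the choice of $p^*$. Hence $\Lambda<2$.

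Finally, $\lfloor Q_j\rfloor-p_j^*\in\{0,1\}$ for all $j$. So Proposition 1(c) applies to the second run with $R\le1$ and $\gamma=1$. □

## 5. Worst-case examples

### 5.1. The need for Assumption 3

Take two persons and two objects, with all pairs admissible and zero initial prices. Let $a_{11}=C>0$, and let the other benefits be zero. Person 1 takes object 1 at price $C+\epsilon$. Person 2, using the initial prices, overwrites this with the bid $\epsilon$. If person 1 still uses the price $C+\epsilon$, it next takes object 2. The final error is $C$, however small $\epsilon$ is.

### 5.2. Sharpness of the bounds

**Proposition 3.** *Let $d\ge1$ and $L\ge2$ be integers, and put*

$$M=2^d,\qquad n=L+6d+3,\qquad \epsilon=\frac1{ML}.$$

*There is a problem with $n$ persons, integer benefits in $[0,M+1]$, zero initial prices, and an integer optimal price vector with $R\le M+1$, for which the following holds. Some run with standard bids satisfies Assumptions 1–3, has $K\le(2L+14)M$, and ends at least $1$ below the optimum.*

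**Proof.** *The problem.* It consists of a ring, two ladders and one further person. In the table, each person's first object is called its *home*. Benefits not shown are zero.

| Person | Admissible objects | Nonzero benefit |
|---|---|---|
| $x_r$, $1\le r<L$ | $r,\ r+1$ | |
| $y$ | $L,\ 1$ | $1$ for $L$ |
| $v$ | $f_0,\ 1$ | $M+1$ for $1$ |
| $o_h$, $1\le h\le d$ | $k_h,\ l_h,\ l'_h$ | |
| $e_h$, $1\le h\le d$ | $l_h,\ k_{h-1}$ | |
| $e'_h$, $1\le h\le d$ | $l'_h,\ k_{h-1}$ | $2^{h-1}$ for $l'_h$ |
| $g$ | $f,\ k_d$ | $M$ for $k_d$ |

The first two rows form the ring. The last four rows form a ladder, of which there are two copies. In the first copy $k_0$ is object $1$, and in the second it is object $L$.

Give price $0$ to $f_0$ and both copies of $f$, and price $M+1$ to all other objects. Then every person's home is a best object. These prices are therefore optimal, and $R\le M+1$.

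*Conventions.* The run starts from the empty assignment. Bids are made one at a time, with $\tau=\bar\tau$, and all are accepted. A bidder uses the initial price $0$ for the object it bids on. For its other objects it uses the current price or, where stated, the price at which it last lost the object. Assumption 3 then holds. The chosen object is best under these prices exactly when the standard bid is at least $\epsilon$, as it is in every case below. Assumptions 1 and 2 hold because the run terminates.

*Opening.* Person $v$ takes object $1$ at price $M+1+\epsilon$. Then $y,x_{L-1},\dots,x_1$ take their homes in this order. The last of these bids displaces $v$, who takes $f_0$. In each ladder, for $h=1,\dots,d$, the persons $e_h,e'_h,o_h$ take their homes. No price has decreased so far. Only the two copies of $g$ are unassigned, and all assigned objects except $f_0$ have prices above $M+1$.

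*The ladders.* A bid on $k_h$ by $e_{h+1}$, $e'_{h+1}$ or $g$ will be called a *call*. It is *answered* when the caller is displaced by a bid at least as high. Person $g$ calls on $k_d$ at price $M+\epsilon$, and takes $f$ once this call is answered.

For $h\ge1$, a call on $k_h$ at price $q$ displaces $o_h$ and is followed by seven bids.

1. Person $o_h$ takes $l_h$ at $q+\epsilon$, and $e_h$ calls on $k_{h-1}$ at $q+2\epsilon$.
2. When that call has been answered, $e_h$ retakes $l_h$ at a price above $q$.
3. Person $o_h$ takes $l'_h$ at $q+\epsilon$, and $e'_h$ calls on $k_{h-1}$ at $q+2\epsilon-2^{h-1}$.
4. When that call has been answered, $e'_h$ retakes $l'_h$ at a price above $q$.
5. Person $o_h$ retakes $k_h$ at a price above $q$, answering the original call.

The successive calls on $k_h$ thus have prices

$$M+(2(d-h)+1)\epsilon-t2^h,\qquad t=0,\dots,2^{d-h}-1.$$

These decrease and lie in $[1,M+1]$. The first bid in step 1 has the stated size provided the price of $l'_h$ is at least $q$. The opening ensures this for the first call, and step 4 ensures it for each later call.

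Each ladder therefore makes $M$ calls on its ring object, at prices

$$P_t=M-t+(2d+1)\epsilon,\qquad t=0,\dots,M-1.$$

Each call can be scheduled at any time after the previous one has been answered. Once the last is answered, all persons of the ladder return home.

*The ring.* Put $T_t=P_t+tL\epsilon$. We maintain the following state at the start of period $t$:

- call $t$ of the first ladder stands on object $1$;
- the second ladder has made $t$ calls on $L$, all answered;
- person $x_1$ is unassigned and last lost object $1$ at price $T_t$;
- all other ring persons are at home.

The first call of the first ladder establishes this state for $t=0$. For $t<M-1$, period $t$ proceeds as follows.

1. Using the price $T_t$ for object $1$, person $x_1$ takes object $2$. Each further $x_r$, on being displaced, takes object $r+1$. The bid of $x_r$ is $T_t+r\epsilon$, so $y$ loses $L$ at price $T_t+(L-1)\epsilon$.
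2. The second ladder calls on $L$ at $P_t$.
3. Persons $x_{L-1},\dots,x_1$ return home. The last bid is $P_t+(L-1)\epsilon$, which answers the first ladder.
4. Using the price at which it lost $L$, person $y$ takes object $1$ from $x_1$. Its bid is $T_t+L\epsilon-1=T_{t+1}$.
5. The first ladder calls on object $1$ at $P_{t+1}$.
6. Person $y$ retakes $L$ at $P_{t+1}+1+\epsilon=P_t+\epsilon$, which answers the second ladder.

In the last period, $t=M-1$, the second ladder calls first, displacing $y$. Step 1 is then carried out by the persons $x_r$, and its last bid answers that call. Person $y$, using the current price of $L$, takes object $1$ at

$$T_{M-1}+L\epsilon-1=P_{M-1}+ML\epsilon-1=P_{M-1}.$$

This answers the last call of the first ladder. Both ladders now finish, and the algorithm terminates with $y$ on object $1$ and each $x_r$ on $r+1$. Sending the ring persons home would increase the benefit by $1$.

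After the opening, the ring persons make at most $2LM$ bids, and each ladder makes $7(M-1)+2$. This proves the bound on $K$. □

For this problem, Proposition 1(c) guarantees optimality when $\epsilon<1/(n(M+4))$, while optimality fails at $\epsilon=1/(ML)$. The ratio of these numbers tends to $1$ as $d\to\infty$ and $L/d\to\infty$. So, for integer initial prices, neither the dependence on $nR$ in (4) nor its leading constant can be improved in general.

In the same limit, the error is at least $1$ while $(n+K)\epsilon\le2+o(1)$. Thus Proposition 1(b) is sharp within a factor $2+o(1)$. Taking $2\le L\le7$ instead shows that any valid constant in Proposition 1(d) satisfies $\kappa(n)\ge2^{(n-10)/6}$ for $n\ge11$.

These lower bounds concern the model of Section 3. The run above lets a person reuse an old, low price, which that model and the model of [5] permit, but which the implementation of Section 4.1 does not do.

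## 6. Conclusions

Price monotonicity is not needed for the validity of the totally asynchronous auction algorithm. Under Assumptions 1–3, the algorithm terminates when lower bids overwrite higher ones, and each price decrease adds at most $\epsilon$ to the error bound. For integer benefits and initial prices, one run is exact when $\epsilon<1/(n(R+3))$, and two runs are exact when $\epsilon<1/(4n)$.

We have not bounded the running time or tested the method computationally. The exact exponential order of $\kappa(n)$ remains open, as does the question of whether the implementation of Section 4.1 admits a larger threshold than the general model.
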